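# Doubly robust weighting for arbitrary parameters under nonrandom assignment and missing outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which causal parameters can be estimated in a doubly robust way when treatment is unconfounded, outcomes are missing at random, and overlap is strict. For a parameter of one treatment arm and an unrestricted covariate distribution, the obvious necessary condition turns out to be sufficient. An estimator that is uniformly consistent when *either* the conditional model *or* the weights are correct exists as soon as one exists for each case separately. No linearity, smoothness or influence function is needed, and both models may be nonparametric. The result extends to any fixed number of selection stages, with some model correct at each stage. The estimator reweights the complete cases. Up to constant factors in accuracy and sample size, it needs at most the square of the sample size that suffices when one knows which models are correct. No smaller exponent works for all overlap constants. With one stage, and one of the two models estimable at a parametric rate, a simple placebo rule loses only constant factors.

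## 1 Introduction

An observational study usually fails to see a potential outcome for two reasons. The unit may have received the other treatment, or its outcome may not have been recorded. If covariates explain both events, one can either model the outcome given the covariates or weight the complete cases by their inverse probabilities of being observed. A *doubly robust* (DR) estimator works when one of the two approaches is correctly specified, without being told which [Robins et al. (1994), Wooldridge (2007), Słoczyński and Wooldridge (2018)].

Negi (2020) studies this problem for general M-estimators. Her theory has two halves, one with correct weights and one with a correct conditional model. For the average treatment effect she joins them through the mean-fitting property of canonical links, whereas her estimator of unconditional quantile effects relies on the weights. She advises reporting both weighted and unweighted estimates. This raises two questions. For which parameters can the halves be joined? And when two estimates disagree, can the data tell us which one to believe?

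The existence question has mainly been studied through estimating functions. Robins and Rotnitzky (2001) give conditions under which DR estimating functions do and do not exist. Later work connects the property to affine moment conditions [Chernozhukov et al. (2022)], to a product form for the bias [Rotnitzky et al. (2021)], and to the geometry of the model [Ying (2024)]. For functionals of conditional distributions, Escanciano and Gazzei (2026) obtain it from an exact linear representation. Estimators that allow several stages or several candidate models also rest on unbiased estimating equations [Bang and Robins (2005), Han and Wang (2013), Molina et al. (2017), Luedtke et al. (2017)]. These results leave open what is possible for a parameter with no such structure.

This paper shows that the structure is unnecessary. Assume strict overlap, leave the covariate distribution unrestricted, and take any feature of the joint distribution of the covariates and one potential outcome. A uniformly consistent DR estimator then exists if and only if each half has a uniformly consistent estimator. The same holds with any fixed number of selection stages and of conditional models per stage. Up to constants, the required sample size is at most squared (Theorem 1), and this exponent is optimal when the overlap constant may be small (Theorem 2). In the one-stage setting of Negi (2020), the rate of convergence is preserved if either model can be fitted at a parametric rate (Theorem 3).

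The general estimator is related to covariate balancing [Graham et al. (2012), Han and Wang (2013)]. Those methods balance averages of covariates or fitted values. Here the weights balance the *sampling distributions of the estimators* that are valid under the separate models. The construction also uses weighted resampling of about $\sqrt N$ records, which Thams et al. (2023) apply to testing under distribution shifts.

The rule for parametric weights combines rejection sampling [Zadrozny et al. (2003)] with placebo assignment [Huber et al. (2013)]. Advani et al. (2019) show that placebo simulations are unreliable for ranking estimators by their simulated errors. The rule below asks only whether a disagreement between two estimators persists in the simulation.

Section 2 sets out the models and section 3 defines robust estimation. Section 4 treats general models and section 5 treats the case where one model is parametric. Section 6 turns to treatment effects and section 7 concludes. Proofs are in the appendix.

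## 2 Potential outcomes and the population models

Let $X$ be the covariates, $W$ a binary treatment, $Y(g)$ the potential outcome under treatment $g$, and $S$ the indicator that the outcome is recorded. I fix $g$ until section 6.

It is useful to let selection occur in $K\ge1$ stages. Let $L_0=X$, and let $L_1,\dots,L_K=Y(g)$ be the measurements that would be made on a unit that passed every stage. They take values in standard Borel spaces. Write $H_k=(L_0,\dots,L_k)$. The distribution of $H_K$ is
$$\mu=F\otimes Q_1\otimes\cdots\otimes Q_K,$$
where $F$ is the distribution of $X$ and $Q_k$ is that of $L_k$ given $H_{k-1}$.

**Assumption 1** (Ignorability and overlap). *Units are i.i.d. A unit that has reached stage $k$ draws $A_k$ from a finite set $\mathcal A$ with probabilities $\pi_k(\cdot\mid H_{k-1})$, independently of $(L_k,\dots,L_K)$ given $H_{k-1}$. If $A_k$ equals a distinguished value $\star$, then $L_k$ is recorded and the unit continues. Otherwise its record ends with $A_k$. For a known $\kappa>0$, $\pi_k(\star\mid\cdot)\ge\kappa$.*

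Unconfoundedness together with missingness at random gives the case $K=1$, with $A_1=(W,S)$ and $\star=(g,1)$. Outcomes in the other arm are ignored. For $g=1$, $\pi_1(\star\mid x)=p(x)r(x,1)$, where $p$ is the propensity score and $r$ is the response probability. Its inverse is the double weight of Negi (2020). If response also depends on a post-treatment variable $L_1$, then $K=2$, $A_1=W$ and $A_2=S$.

The parameter of interest is $\theta=\theta(\mu)$. It takes values in a space with a jointly measurable metric $\rho$. A restriction $Q_K\in\overline{\mathcal Q}$, such as bounded outcomes or a smooth conditional density, may be maintained throughout.

**Assumption 2** (Working models). *The distribution $F$ is unrestricted. For each stage $k$ the researcher specifies:*

*i) a nonempty class $\Pi_k$ of selection probabilities satisfying overlap, with a countable subclass that approximates every member on any finite set of histories;*

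*ii) conditional models $\mathcal Q_{k1},\dots,\mathcal Q_{kJ}$, each an arbitrary set of tuples $(Q_k,\dots,Q_K)$.*

The countability condition serves only to make the estimator measurable. It holds for any class that is continuous in a Euclidean parameter. It also holds for the class of all selection probabilities satisfying overlap. A conditional model may restrict a mean, a quantile, or a whole distribution.

A *pattern* $s\in\{0,\dots,J\}^K$ names one correct model at each stage. Let $\mathcal M_s$ be the set of all $(F,\pi,Q)$ such that, for every $k$,
$$\pi_k\in\Pi_k\ \text{ if }s_k=0,\qquad (Q_k,\dots,Q_K)\in\mathcal Q_{ks_k}\ \text{ if }s_k\ge1 .$$
When $K=J=1$, I drop the subscripts on $\pi$, $Q$, $\Pi$ and $\mathcal Q$. The two models are then written $\mathcal M_W$ (correct weights) and $\mathcal M_O$ (correct outcome model).

## 3 Robust estimation of the parameter of interest

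For a model $\mathcal M$, let $n(\mathcal M,\varepsilon)$ be the smallest sample size $n\ge1$ at which some estimator $T$, possibly randomized, satisfies
$$\mathbb P\{\rho(T,\theta)>\varepsilon\}\le 1/4\quad\text{throughout }\mathcal M .$$
Robust estimation means estimation over the union $\bigcup_s\mathcal M_s$. Clearly
$$n\Big(\bigcup_s\mathcal M_s,\varepsilon\Big)\ge\max_s n(\mathcal M_s,\varepsilon).\tag{1}$$
The question is whether (1) has a converse.

Following Robins and Ritov (1997), the criterion is uniform over the model. Pointwise robustness can be obtained by pretesting the weights with a consistent specification test, but this gives no guarantee at any fixed sample size. With a continuous covariate, wrong weights can be almost indistinguishable from correct ones.

The probability $1/4$ is immaterial because of the standard median device [Hsu and Sabato (2016)].

**Lemma 1** (Raising the confidence level). *With $j\cdot n(\mathcal M,\varepsilon)$ records, some estimator has error at most $3\varepsilon$ with probability at least $1-\exp(-j/8)$ throughout $\mathcal M$.*

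## 4 Robust weighting under general models

Put
$$m=24\max_s n(\mathcal M_s,\varepsilon),\qquad e=3\varepsilon,\qquad \alpha=1/20 .$$
By Lemma 1, each pattern has an estimator $T_s$ on $m$ records whose error on $\mathcal M_s$ is at most $e$ with probability at least $1-\alpha$.

For $k=1,\dots,K+1$, define an estimator $T_s^k$ that acts on $m$ records in which $H_{k-1}$ is observed. It simulates selection at the earlier stages from fixed members of $\Pi_1,\dots,\Pi_{k-1}$, cuts the records accordingly, and applies $T_{(0,\dots,0,s_k,\dots,s_K)}$. In particular, $T^{K+1}=T_s^{K+1}$ is a complete-data estimator that does not depend on $s$.

Compute preliminary estimates $t_s=T_s$ on a separate block of $m$ records. Holding these fixed, let
$$\varphi_s^k(o_1,\dots,o_m)=\mathbb P\{\rho(T_s^k(o_1,\dots,o_m),t_s)\le 2ke\},$$
where the probability refers to the estimator's own randomization. If $G$ is the distribution of one record, $G^m\varphi$ denotes the mean of $\varphi$ under $m$ independent draws from $G$.

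Now take $N$ further units with weights $w_i=1/N$. For $k=1,\dots,K$, let $h_i$ be the history $H_{k-1}$ of unit $i$ and proceed as follows.

1. **Split.** A fair coin sends each unit of positive weight to a *reference* group or a *main* group. Let $R$ be the normalized, weighted empirical distribution of the reference records. Let $R^\star$ be $R$ conditioned on $A_k=\star$.

2. **Simulate.** For any candidate $\pi$ satisfying overlap, form weights that sum to one,
$$\lambda_i^\pi\propto \frac{w_i\,\mathbf 1\{i\text{ is in the main group},\ A_{ki}=\star\}}{\pi(\star\mid h_i)} .$$
Draw $i$ from $\lambda^\pi$ and $a$ from $\pi(\cdot\mid h_i)$. If $a\ne\star$, output the record that ends with $(h_i,a)$. If $a=\star$, output an independent draw from $R^\star$. Call the resulting distribution $R_\pi$.

3. **Balance.** Say that $\pi$ is *balanced* if $|R_\pi^m\varphi_s^k-R^m\varphi_s^k|<6\alpha$ for every $s$. Choose a balanced $\hat\pi\in\Pi_k$ if there is one, and otherwise any balanced $\hat\pi$. Replace $w$ by $\lambda^{\hat\pi}$.

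In step 3, take the first balanced member of the relevant countable subclass. The estimator $\hat\theta$ applies $T^{K+1}$ to $m$ complete cases drawn independently with the final weights. If a step is undefined, $\hat\theta$ is arbitrary.

**Theorem 1** (Robust weighting). *Under Assumptions 1 and 2 there is a constant $C$, depending only on $(K,J,\kappa,|\mathcal A|)$, such that for every parameter $\theta$ and every $\varepsilon>0$,*
$$n\Big(\bigcup_s\mathcal M_s,\ (6K+9)\varepsilon\Big)\le C\max_s n(\mathcal M_s,\varepsilon)^2 .$$
*The estimator $\hat\theta$ satisfies this bound.*

The fitted $\hat\pi$ need not be close to $\pi_k$. Its role is to define a new population in which the correct pattern still holds from stage $k$ onward. Reweighting on the past leaves conditional models intact, and step 3 stays inside $\Pi_k$ when $\Pi_k$ is correct. The estimator belonging to the correct pattern is therefore accurate in both populations. Balance makes it return nearly the same answer in both, so the parameter can hardly have moved.

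The main difficulty is that the search ranges over classes of unlimited complexity. It is controlled by one fact: conditional on $A_k=\star$, the new population is the same for every candidate $\pi$.

**Corollary 1** (Existence). *Under Assumptions 1 and 2, $\theta$ has a uniformly consistent estimator on $\bigcup_s\mathcal M_s$ if and only if it has one on each $\mathcal M_s$.*

The square in Theorem 1 cannot be improved, even for a randomized treatment and a binary outcome.

**Theorem 2** (The exponent is optimal). *For all $\eta,\varepsilon\in(0,1)$ there are $\kappa>0$ and $C<\infty$ with the following property. For every large $M$ there is a problem with $K=J=1$, overlap constant $\kappa$, $M$ covariate values, a binary outcome and a real parameter, such that*
$$n(\mathcal M_O,\varepsilon)=1,\qquad n(\mathcal M_W,\varepsilon)\le C\sqrt M,\qquad n(\mathcal M_O\cup\mathcal M_W,1/10)\ge \tfrac12M^{1-\eta}.$$

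The proof combines collision counting [Goldreich and Ron (2000)] with moment matching [Wu and Yang (2016), Zeng et al. (2024)].

## 5 One of the models is parametric

Let $K=J=1$. Write $\mathsf h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ for the squared Hellinger distance. For two conditional distributions given $X$, let $\mathsf h_F^2$ be its average over $F$. The next assumptions involve a constant $D\ge1$.

**Assumption 3** (Parametric rate for the weights). *For every $\ell$, an estimator $\hat\pi\in\Pi$ based on $\ell$ records satisfies $\mathbb E\,\mathsf h_F^2(\hat\pi,\pi)\le D/\ell$ throughout $\mathcal M_W$.*

**Assumption 4** (Parametric rate for the outcome model). *For every $\ell$, an estimator $\hat Q\in\mathcal Q\subset\overline{\mathcal Q}$ based on $\ell$ records satisfies $\mathbb E\,\mathsf h_F^2(\hat Q,Q)\le D/\ell$ throughout $\mathcal M_O$.*

The leading example of Assumption 3 is a pair of logit models with bounded indices. Standard risk bounds then give $D$ proportional to the number of regressors [Koltchinskii (2006)].

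Let $T_O$ and $T_W$ be any two estimators on $m$ records. Under Assumption 3, the *placebo rule* is as follows.

1. Fit $\hat\pi$ on $\ell$ records.
2. Compute $T_O$, $T_W$ and $\Delta_0=\rho(T_O,T_W)$ on $m$ new records.
3. Go through further records and retain each complete case with probability $\kappa/\hat\pi(\star\mid X)$. Give each retained case a new status $A\sim\hat\pi(\cdot\mid X)$, and erase its outcome unless $A=\star$. Form $B$ such placebo blocks of size $m$, and compute their discrepancies $\Delta_1,\dots,\Delta_B$.
4. Report $T_O$ from step 2 if $\Delta_0>\max_{b\ge1}\Delta_b$. Otherwise report $T_W$ from step 2.

The placebo data have the real outcome mechanism, and their weights are correctly specified by construction. A disagreement that disappears in the placebo data is attributed to the weights. One that persists is attributed to the outcome model.

**Theorem 3** (No loss in rate). *Let Assumptions 1 and 2 hold with $K=J=1$.*

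*i) Under Assumption 3, suppose $T_O$ and $T_W$ have error at most $e$ with probability at least $1-\alpha$ on their respective models, for some $e,\alpha>0$. On $\mathcal M_O$, the placebo rule has error at most $3e$ with probability at least $1-(2B+1)\alpha$. On $\mathcal M_W$, it reports $T_W$ with probability at least*
$$1-\frac1{B+1}-3\sqrt{\frac{mD}{\kappa\ell}} .$$
*On average it uses at most $\ell+m+Bm/\kappa^2$ records.*

*ii) Under either Assumption 3 or Assumption 4, for a constant $C$ depending only on $\kappa$,*
$$n(\mathcal M_O\cup\mathcal M_W,9\varepsilon)\le CD\max\{n(\mathcal M_O,\varepsilon),\,n(\mathcal M_W,\varepsilon)\}.$$

The rule calls each estimator $B+1$ times and does not require knowledge of $e$.

Let $n_c(\varepsilon)$ be the sample size needed for accuracy $\varepsilon$ from complete observations of $(X,Y(g))$, over all $F$ and all $Q\in\overline{\mathcal Q}$.

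**Corollary 2** (Comparison with complete data). *In the setting of Theorem 3, Assumption 3 implies*
$$n(\mathcal M_O\cup\mathcal M_W,27\varepsilon)\le CD^2\max\{n_c(\varepsilon),\,n(\mathcal M_O,\varepsilon)\}.$$
*If Assumption 4 also holds, then*
$$n_c(27\varepsilon)\le n(\mathcal M_O\cup\mathcal M_W,27\varepsilon)\le CD^2\,n_c(\varepsilon).$$

Thus, when both models have parametric rates, any polynomial rate attainable uniformly with complete data is attainable doubly robustly. This includes rates slower or faster than $N^{-1/2}$.

## 6 Estimation of treatment effects

Applying the results to each arm, with its own conditional model, gives a robust estimator of any contrast $\theta_1-\theta_0$.

### 6.1 Quantile treatment effects

DR quantile estimators based on a fitted conditional distribution are known [Zhang et al. (2012)]. The following illustration needs no such fit. Let $K=J=1$ and $X\in\mathbb R^d$. Let $\theta$ be the distribution function of $Y(g)$, with the supremum metric. Let $\mathcal Q$ require the $u$th conditional quantile to have the form $x'\beta(u)$ for every $u\in(0,1)$.

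**Corollary 3** (Linear conditional quantiles). *Under Assumptions 1–3, for $\varepsilon\le1$ and a constant $C$ depending only on $\kappa$,*
$$n(\mathcal M_O\cup\mathcal M_W,\varepsilon)\le CD^2d/\varepsilon^2 .$$

Inversion gives a $\sqrt N$-consistent DR estimator of the unconditional quantile effect, provided both marginal densities are bounded away from zero near the quantiles in question.

### 6.2 Limits of the result

Two features of the framework cannot simply be dropped.

**Proposition 1** (Failure without the assumptions). *Each half can be uniformly estimable while the union is not, if i) the covariate distribution is known, or ii) the conditional model restricts the two arms jointly.*

In both cases, reweighting can destroy the outcome model.

## 7 Conclusion

Double robustness is usually derived from the algebra of a particular estimating function. Under ignorable selection, strict overlap and an unrestricted covariate distribution, it is available for every arm-specific parameter that can be estimated uniformly under each model separately. Weighting suffices to achieve it, at a cost in sample size that is quadratic in the worst case. With one stage and one parametric model, the cost is a constant factor.

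These results concern existence and rates. They do not give efficiency or limiting distributions, and the search in section 4 need not be computationally feasible. Future work could look for efficient versions of the placebo rule and for an analogue of Theorem 1 under nonmonotone missingness.

## Appendix: Proofs

### Proof of Lemma 1

Compute the estimator on $j$ independent blocks. Report the first value that lies within $2\varepsilon$ of more than half of the values, if there is one.

By Hoeffding's inequality, more than half of the values lie within $\varepsilon$ of $\theta$ with probability at least $1-\exp(-j/8)$. On that event a qualifying value exists. Any two majorities intersect, so it lies within $3\varepsilon$ of $\theta$. ∎

### A resampling lemma

**Lemma 2.** *Let $\xi_1,\dots,\xi_N$ be independent random measures of mass at most one. Suppose $N^{-1}\sum_i\mathbb E\xi_i=cG$, where $G$ is a probability measure and $c\ge c_0>0$. Let $\hat G$ be $\sum_i\xi_i$ normalized to mass one. For $t\in(0,1)$ there is $C_1=C_1(c_0,t)$ such that, for $N\ge C_1m^2$ and every measurable $[0,1]$-valued function $\varphi$ of $m$ arguments,*
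$$\mathbb P\{\hat G\text{ is undefined or }|\hat G^m\varphi-G^m\varphi|>t\}\le3\exp\{-N/(C_1m)\}.$$

*Proof.* Extend each $\xi_i$ to a probability measure $\xi_i'$ by placing the missing mass at a new point $\partial$. Let $\bar\xi=N^{-1}\sum_i\xi_i'$ and $l=\lceil 8m/(c_0t)\rceil$. Define $\psi$ on $l$-tuples by applying $\varphi$ to the first $m$ entries other than $\partial$, with $\psi=0$ if there are fewer than $m$.

Suppose a probability measure $\nu$ has mass at least $c_0/2$ off $\partial$, with conditional distribution $G'$ there. The waiting time for $m$ such entries has mean at most $2m/c_0$. Markov's inequality gives
$$|\nu^l\psi-G'^m\varphi|\le t/4.\tag{A.1}$$
This applies to $\nu=\mathbb E\bar\xi$ with $G'=G$. By Hoeffding's inequality, it also applies to $\nu=\bar\xi$ with $G'=\hat G$, except with probability $\exp(-Nc_0^2/2)$.

Let $U$ be the average of $(\xi'_{i_1}\otimes\cdots\otimes\xi'_{i_l})\psi$ over tuples of distinct indices. A uniformly random tuple has a repetition with probability at most $l^2/(2N)$. Using independence for the second term,
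$$|U-\bar\xi^{\,l}\psi|+|\mathbb EU-(\mathbb E\bar\xi)^l\psi|\le l^2/N\le t/4\tag{A.2}$$
when $C_1$ is large.

As in Hoeffding (1963), $U-\mathbb EU$ is an average over permutations of centered means of $\lfloor N/l\rfloor$ independent $[0,1]$-valued variables. These variables need not be identically distributed. Jensen's inequality for the moment generating function gives
$$\mathbb P\{|U-\mathbb EU|>t/4\}\le2\exp(-\lfloor N/l\rfloor t^2/8).$$
Combine this with (A.2) and the two uses of (A.1). ∎

### Proof of Theorem 1

Let the truth lie in $\mathcal M_{s^*}$. Condition on the preliminary estimates and assume $\rho(t_{s^*},\theta)\le e$. This fails with probability at most $\alpha$.

We use the following property of $T^k_{s^*}$. Change the distribution of $H_{k-1}$ arbitrarily, keeping the last conditional distribution equal to $Q_K$ if $k=K+1$. Suppose the conditions of $s^*$ hold at stages $k,\dots,K$. The records that $T_{s^*}^k$ simulates then come from $\mathcal M_{(0,\dots,0,s^*_k,\dots,s^*_K)}$. Hence

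(P) *$T^k_{s^*}$ is within $e$ of the parameter of the changed population with probability at least $1-\alpha$.*

Let $\Gamma_k(h)$ be the true distribution of the record of a unit that reaches stage $k$ with history $h$. For $k=K+1$ this is a point mass. For $k\le K$, let $\Gamma_k^\star(h)$ be the same distribution conditioned on $A_k=\star$.

With the weights in force at the start of stage $k$, put
$$P_k=\sum_iw_i\Gamma_k(h_i),\qquad b_k=(4/\kappa^2)^{k-1}.$$
We show by induction that, with high probability,
$$\max_iw_i\le b_k/N\qquad\text{and}\qquad P_k^m\varphi^k_{s^*}\ge1-2\alpha.\tag{$I_k$}$$

Every use of Lemma 2 below has $t=\alpha$ and $c_0=\kappa/(2b_{K+1})$. Let $\varrho=3\exp\{-N/(C_1m)\}$ denote its failure probability.

*Start.* Under the true distribution of records, $\varphi^1_{s^*}$ has mean at least $1-\alpha$. Lemma 2 with $\xi_i=\Gamma_1(X_i)$ gives $(I_1)$.

Now let $k\le K$. Condition on everything used before stage $k$ and on the histories $h_i$, and assume $(I_k)$. Units of positive weight have always been in the main group, so nothing beyond $h_i$ has been read from their records. These records are therefore independent, with distributions $\Gamma_k(h_i)$.

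Write $v_i=Nw_i/b_k\le1$, and let $O_i$ be the record of unit $i$. Let $I$ be the set of main units with $A_{ki}=\star$.

*Step 1: bounded weights.* The sum $\sum_{i\in I}w_i$ has mean at least $\kappa/2$, and $\sum_iw_i^2\le b_k/N$. By Hoeffding's inequality, the sum is at least $\kappa/4$ except with probability $\exp\{-\kappa^2N/(8b_k)\}$. On that event,
$$\lambda_i^\pi\le\frac{w_i/\kappa}{\kappa/4}\le\frac{b_{k+1}}N\qquad\text{for all $i$ and all candidates }\pi.\tag{A.3}$$

*Step 2: the true selection probabilities.* For a candidate $\pi$, define a distribution $P_\pi$ of records as follows. The history is drawn from $F_\pi=\sum_i\lambda_i^\pi\delta_{h_i}$, selection at stage $k$ follows $\pi$, and everything afterwards follows the truth.

Apply Lemma 2 with each of
$$\xi_i=v_i\mathbf 1\{i\text{ is a reference unit}\}\,\delta_{O_i},\qquad \xi_i=v_i\mathbf 1\{i\in I\}\frac{\kappa}{\pi_k(\star\mid h_i)}\Gamma_k(h_i).$$
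The average expectations are $P_k/(2b_k)$ and $\kappa P_k/(2b_k)$. The normalized sums are $R$ and $P_{\pi_k}$. Thus, except with probability $2\varrho$ for each $s$,
$$|R^m\varphi_s^k-P_k^m\varphi_s^k|\le\alpha,\qquad|P_{\pi_k}^m\varphi_s^k-P_k^m\varphi_s^k|\le\alpha.\tag{A.4}$$

*Step 3: all candidates at once.* On $I$, the product $\lambda_i^\pi\pi(\star\mid h_i)$ is proportional to $w_i$. Hence $P_\pi$ conditioned on $A_k=\star$ equals
$$E^\star=\sum_{i\in I}w_i\Gamma_k^\star(h_i)\Big/\sum_{i\in I}w_i,$$
which does not depend on $\pi$.

Both $P_\pi$ and $R_\pi$ can be sampled by first drawing a symbol from
$$\mathcal U=\{\star\}\cup\{(i,a):w_i>0,\ a\ne\star\}.$$
The symbol has distribution $\nu_\pi$, where $\nu_\pi(i,a)=\lambda_i^\pi\pi(a\mid h_i)$ and the remaining mass is at $\star$. The symbol $(i,a)$ yields the record $(h_i,a)$. The symbol $\star$ yields a draw from $E^\star$ under $P_\pi$, and from $R^\star$ under $R_\pi$.

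Fix $s$. For $u\in\mathcal U^m$, let $\varphi_u$ be $\varphi_s^k$ with the arguments at the positions where $u$ is not $\star$ fixed accordingly. Regard it as a function of $m$ arguments that ignores those positions. Call $u$ *bad* if
$$|(R^\star)^m\varphi_u-(E^\star)^m\varphi_u|>2\alpha .$$

The distributions $R^\star$ and $E^\star$ are the normalized sums of
$$v_i\mathbf 1\{i\text{ is a reference unit},A_{ki}=\star\}\delta_{O_i}\qquad\text{and}\qquad v_i\mathbf 1\{i\in I\}\Gamma_k^\star(h_i).$$
These two arrays have the same average expectation, of mass at least $\kappa/(2b_k)$. The set $\mathcal U$ and the functions $\varphi_u$ are fixed by our conditioning. By Lemma 2, each $u$ is bad with probability at most $2\varrho$.

Define a fixed measure on $\mathcal U$ by $\nu(\star)=1$ and $\nu(i,a)=b_{k+1}/N$. Its mass is at most $|\mathcal A|b_{k+1}$. By Markov's inequality, the bad tuples have $\nu^m$-mass at most $\alpha$, except with probability
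$$2\varrho\,(|\mathcal A|b_{k+1})^m/\alpha .$$
By (A.3), $\nu_\pi\le\nu$ for every $\pi$. Integrating over $u\sim\nu_\pi^m$ therefore gives
$$\sup_\pi|R_\pi^m\varphi_s^k-P_\pi^m\varphi_s^k|\le3\alpha.\tag{A.5}$$

*Step 4: the parameter is preserved.* By (A.4) and (A.5), the imbalance of $\pi_k$ is at most $5\alpha$ for every $s$. The imbalance is continuous in the finite array $(\pi(a\mid h_i))$. A balanced candidate therefore exists in the countable subclass, and $\hat\pi\in\Pi_k$ if $s_k^*=0$.

It follows that $P_{\hat\pi}$ satisfies the conditions of $s^*$ at stages $k,\dots,K$. Its parameter is
$$\tilde\theta=\theta(F_{\hat\pi}\otimes Q_k\otimes\cdots\otimes Q_K).$$
Combining $(I_k)$, (A.4), balance and (A.5),
$$P_{\hat\pi}^m\varphi^k_{s^*}\ge1-2\alpha-\alpha-6\alpha-3\alpha>\alpha .$$
Under $P_{\hat\pi}$, the estimator $T_{s^*}^k$ is thus within $2ke$ of $t_{s^*}$ with probability greater than $\alpha$. By (P), it is within $e$ of $\tilde\theta$ with probability at least $1-\alpha$. The two events intersect, so
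$$\rho(\tilde\theta,t_{s^*})\le(2k+1)e.\tag{A.6}$$

*Step 5: the next measurement.* Let $\tilde P$ be the distribution of a record whose history $H_k$ is drawn from $F_{\hat\pi}\otimes Q_k$ and which then follows $\Gamma_{k+1}$. Its parameter is $\tilde\theta$. By (P) and (A.6),
$$\tilde P^m\varphi_{s^*}^{k+1}\ge1-\alpha .$$

Neither $\hat\pi$ nor the events above depend on $L_{ki}$ for $i\in I$. Given all that has been used so far, these measurements are independent with distributions $Q_k(\cdot\mid h_i)$. Apply Lemma 2 with
$$\xi_i=(N\lambda_i^{\hat\pi}/b_{k+1})\,\Gamma_{k+1}(h_i,L_{ki}).$$
The average expectation is $\tilde P/b_{k+1}$ and the normalized sum is $P_{k+1}$. Together with (A.3), this gives $(I_{k+1})$.

*Conclusion.* Summed over stages and patterns, the failure probabilities are at most
$$C_2(|\mathcal A|b_{K+1})^m\exp\{-N/(C_2m)\},$$
where $C_2$ depends only on $(K,J,\kappa)$. This is at most $\alpha$ when $N\ge C_3m^2$, for a suitable $C_3(K,J,\kappa,|\mathcal A|)$.

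The distribution $P_{K+1}$ is the final weighted distribution of complete cases. On $(I_{K+1})$, therefore, $\rho(\hat\theta,t_{s^*})\le2(K+1)e$ with probability at least $1-2\alpha$. Altogether,
$$\rho(\hat\theta,\theta)\le(2K+3)e=(6K+9)\varepsilon$$
with probability at least $1-4\alpha>3/4$. The estimator uses $N+m$ records. ∎

### Proof of Corollary 1

Necessity is immediate. Conversely, uniform consistency on each $\mathcal M_s$ makes every $n(\mathcal M_s,\varepsilon)$ finite.

For each $j$, Theorem 1 and Lemma 1 then give a sample size $N_j$ and an estimator whose error on the union is at most $1/j$ with probability at least $1-1/j$. At sample size $N$, use the largest $j\le N$ with $N_j\le N$. ∎

### Proof of Theorem 2

*Step 1: matching moments.* Choose an integer $q\ge2$ with $1/(q+1)\le\eta$. For $\zeta\ge2$, take nodes $z_0=1$ and $z_i=i\zeta$ for $1\le i\le q-1$. Let $l_0,\dots,l_{q-1}$ be their Lagrange polynomials, and put $c_i(a)=a\,l_i(a)/z_i$. Interpolating $a^{j-1}$ gives
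$$a^j=\sum_ic_i(a)z_i^j,\qquad j=1,\dots,q.\tag{A.7}$$
For fixed $a$, as $\zeta\to\infty$, we have $l_0(a)\to1$ and $l_i(a)=O(1/\zeta)$ for $i\ge1$. Hence $c_0(a)\to a$, and $z_ic_i(a)\to0$ for $i\ge1$.

Let $a_0=1/2$ and $a_1=3/2$. The numbers $\sum_ic_i(a_y)-1$ tend to $-1/2$ for $y=0$ and to $1/2$ for $y=1$. For large $\zeta$, their average is therefore zero under some weights $\beta_0,\beta_1$ that sum to one and tend to $1/2$.

Writing $c^\pm$ for positive and negative parts, define measures on pairs $(z,y)$ by
$$\sigma_O=\sum_y\beta_y\Big[\delta_{(a_y,y)}+\sum_{i}c_i(a_y)^-\delta_{(z_i,y)}\Big],\qquad \sigma_W=\sum_y\beta_y\sum_ic_i(a_y)^+\delta_{(z_i,y)} .$$
They have the same total mass, which tends to one. Normalize both. By (A.7), they agree on $z^j\mathbf 1\{y=b\}$ for $j=1,\dots,q$ and $b=0,1$.

Fix $\zeta$ so large that
$$\sigma_O(y=1)\le0.505,\qquad\sigma_W(y=1)\ge0.74,\qquad\int|z-1|\,d\sigma_W\le\varepsilon/8.\tag{A.8}$$
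Both measures have $z\in[1/2,Z]$, where $Z=(q-1)\zeta$.

*Step 2: the problem.* Let $X\in\{1,\dots,M\}$. For a function $z(x)\in[1/2,Z]$, set
$$p(x)=1/2,\qquad r(x,1-g)=1/2,\qquad r(x,g)=z(x)/(2Z).$$
Then $\pi(\star\mid x)=z(x)/(4Z)\ge\kappa:=1/(8Z)$.

Let $\Pi$ consist of these mechanisms with $M^{-1}\sum_x|z(x)-1|\le\varepsilon/4$. Write $f(x)=\mathbb P\{Y(g)=1\mid X=x\}$, and let $\mathcal Q$ require $M^{-1}\sum_xf(x)\le0.51$. Define
$$\chi^2=M\sum_x\{F(x)-1/M\}^2,\qquad\Lambda=4Z/\varepsilon,\qquad\theta=\big(\mathbb E_Ff-0.51-\min\{\Lambda\chi,1\}\big)^+ .$$

By the Cauchy–Schwarz inequality, every function $v$ satisfies
$$\Big|\mathbb E_Fv-M^{-1}\sum_xv(x)\Big|\le\chi\max_x|v(x)|.\tag{A.9}$$
Hence $\theta=0$ on $\mathcal M_O$, and $n(\mathcal M_O,\varepsilon)=1$.

*Step 3: correct weights.* With $n\ge2$ records, let
$$\hat\omega=M\binom n2^{-1}\sum_{i<j}\mathbf 1\{X_i=X_j\}.$$
Its mean is $\omega=M\sum_xF(x)^2=1+\chi^2\ge1$. The variance formula for U-statistics and the inequality $\sum_xF(x)^3\le(\sum_xF(x)^2)^{3/2}$ give
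$$\operatorname{Var}(\hat\omega)/\omega^2\le4\sqrt M/n+4M/n^2 .$$
The function $\min\{\Lambda\sqrt{(\omega-1)^+},1\}$ is uniformly continuous in $\log\omega$. So $C\sqrt M$ records estimate $\min\{\Lambda\chi,1\}$ within $\varepsilon/4$ with probability at least $7/8$.

The sample mean of $4Z\,Y\mathbf 1\{A=\star\}$ estimates $\mathbb E_F(zf)$ to the same accuracy and confidence. Truncate it at one, and substitute both estimates into the formula for $\theta$. When both are accurate there are two cases.

- If $\Lambda\chi\ge1$, both $\theta$ and its estimate are zero.
- If $\Lambda\chi<1$, then (A.9) gives $|\mathbb E_F(zf)-\mathbb E_Ff|\le\varepsilon/4+Z\chi\le\varepsilon/2$. The total error is at most $\varepsilon$.

Thus $n(\mathcal M_W,\varepsilon)\le C\sqrt M$.

*Step 4: the union.* Take $F$ uniform. Form two priors by drawing $(z(x),f(x))$ independently across $x$, from $\sigma_O$ and from $\sigma_W$ respectively. By (A.8), with probability tending to one as $M\to\infty$, the first prior yields a member of $\mathcal M_O$ with $\theta=0$. Likewise, the second yields a member of $\mathcal M_W$ with $\theta\ge0.22$.

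An estimator with accuracy $1/10$ would give a test between the priors with both error probabilities at most $1/4+o(1)$. The two distributions of the data would then have total variation distance at least $1/2-o(1)$.

Given the covariates, the likelihood factors over the values of $x$. Each record contributes one of
$$\frac14,\qquad \frac12-\frac z{4Z},\qquad \frac{z\,\mathbf 1\{y=b\}}{4Z}.$$
A product of at most $q$ such factors is a linear combination of $1$ and the matched moments. The two distributions therefore agree unless some covariate value occurs more than $q$ times.

With $N$ records, that event has probability at most $N^{q+1}/M^q$. This is at most $1/8$ for $N\le\frac12M^{1-\eta}$, which rules out such an estimator when $M$ is large. ∎

### Proof of Theorem 3

i) Condition on $\hat\pi$. Each record in step 3 is retained with probability at least $\kappa^2$, which gives the bound on the number of records. The placebo records are i.i.d. from $(\tilde F,\hat\pi,Q)$, where
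$$d\tilde F\propto v^2\,dF,\qquad v(x)^2=\pi(\star\mid x)/\hat\pi(\star\mid x).$$

On $\mathcal M_O$, this population belongs to both models. Except with probability $2B\alpha$, both estimators are within $e$ of its parameter on every placebo block. In that case $\max_{b\ge1}\Delta_b\le2e$. The reported value always lies within $\max_{b\ge1}\Delta_b$ of $T_O$. In turn, $T_O$ is within $e$ of $\theta$ except with probability $\alpha$.

On $\mathcal M_W$, let $P$ and $\tilde P$ be the distributions of a real and a placebo record. With norms in $L^2(F)$,
$$\mathsf h(F,\tilde F)=\big\|1-v/\|v\|\big\|\le2\|1-v\|\le2\kappa^{-1/2}\mathsf h_F(\hat\pi,\pi).\tag{A.10}$$
Changing first $\pi$ and then $F$ gives $\mathsf h(P,\tilde P)\le3\kappa^{-1/2}\mathsf h_F(\hat\pi,\pi)$.

If the real block were also drawn from $\tilde P$, then $\Delta_0,\dots,\Delta_B$ would be exchangeable. The rule would report $T_O$ with probability at most $1/(B+1)$. Replacing $\tilde P^m$ by $P^m$ changes this probability by at most $\sqrt m\,\mathsf h(P,\tilde P)$. Take expectations over $\hat\pi$ and use Assumption 3.

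ii) Under Assumption 3, use Lemma 1 to obtain $e=3\varepsilon$ and $\alpha=1/200$. This makes $m$ a constant multiple of the larger of the two sample sizes. Take $B=19$ and $\ell=\lceil3600mD/\kappa\rceil$.

Stop with an arbitrary answer if step 3 needs more than $20Bm/\kappa^2$ records. By Markov's inequality, this has probability at most $1/20$. By part i), the error exceeds $9\varepsilon$ with probability at most $0.245$ on $\mathcal M_O$ and at most $0.155$ on $\mathcal M_W$.

Under Assumption 4, form placebo records by keeping real pairs $(X,A)$ and drawing outcomes from $\hat Q$. Their distribution $\tilde P$ comes from $(F,\pi,\hat Q)$. On $\mathcal M_W$ this belongs to both models. On $\mathcal M_O$ it satisfies $\mathsf h(P,\tilde P)\le\mathsf h_F(\hat Q,Q)$. The same argument applies with the roles of $T_O$ and $T_W$ exchanged. ∎

### Proof of Corollary 2

By Lemma 1, some complete-data estimator on $m=24n_c(\varepsilon)$ observations has error at most $3\varepsilon$ with probability at least $0.95$.

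On $\mathcal M_W$, apply it to $m$ cases retained as in step 3, with their outcomes kept. By (A.10), their distribution is within expected total variation $2\sqrt{mD/(\kappa\ell)}$ of $(F\otimes Q)^m$. Choosing $\ell$ and stopping as above gives $n(\mathcal M_W,3\varepsilon)\le CDn_c(\varepsilon)$.

Under Assumption 4, apply the estimator instead to real covariates with outcomes drawn from $\hat Q$. This gives $n(\mathcal M_O,3\varepsilon)\le CDn_c(\varepsilon)$. Theorem 3 ii) now yields both upper bounds.

For the lower bound, complete data can be turned into data from $\mathcal M_W$ by simulating selection from a fixed member of $\Pi$. ∎

### Proof of Corollary 3

The Dvoretzky–Kiefer–Wolfowitz inequality gives $n_c(\varepsilon)\le C/\varepsilon^2$. By Corollary 2, it remains to show that $n(\mathcal M_O,\varepsilon)\le Cd/\varepsilon^2$.

Using only $(X_i,A_i)_{i\le n}$, choose $v_i\in[0,1/\kappa]$, equal to zero for incomplete cases, to minimize
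$$\sup_{V}\Big|n^{-1}\sum_i(v_i-1)\mathbf 1\{X_i\in V\}\Big|,$$
where $V$ ranges over the sets $\{x:x'\beta\le y\}$. These sets have VC dimension at most $d+1$.

The true inverse probability weights are feasible and make each summand mean zero. By the maximal inequality for VC classes [van der Vaart and Wellner (1996)], the minimum has expectation at most $C\sqrt{d/n}$. The same bound holds for $\sup_V|n^{-1}\sum_i\mathbf 1\{X_i\in V\}-F(V)|$.

Set $\hat\theta(y)=n^{-1}\sum_iv_i\mathbf 1\{Y_i\le y\}$. On $\mathcal M_O$,
$$\mathbb P\{Y(g)\le y\mid X=x\}=\int_0^1\mathbf 1\{x'\beta(u)\le y\}\,du .$$
Given $(X_i,A_i)_{i\le n}$, the mean of $\hat\theta(y)$ therefore differs from $\theta(y)$ by at most the sum of the two suprema, uniformly in $y$.

For the fluctuation around that mean, symmetrize and order the terms by $Y_i$. Doob's inequality bounds its expected supremum by $4/(\kappa\sqrt n)$. Markov's inequality completes the proof. ∎

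### Proof of Proposition 1

The construction follows the idea of Robins and Ritov (1997). Let $X$ be uniform on $[0,1]$. Divide this interval into $M$ pairs of equal subintervals, and independently mark one member of each pair at random. With probability at least $1-N^2/M$, no two of $N$ observations fall in the same pair. On that event their marks are independent fair coins.

i) Let $\theta=\mathbb EY(1)$ with binary outcomes, and let $F$ be known. The conditional model requires $\int_0^1\mathbb E[Y(1)\mid X=x]\,dx=1/2$. The model for the weights requires $p=r=1/2$. Each half is clearly estimable.

Now take $p=r(\cdot,0)=1/2$. Let $(Y(1),r(x,1))$ equal $(1,3/4)$ on marked intervals and $(0,1/4)$ elsewhere. The conditional model holds and $\theta=1/2$. On the event above, the data are distributed as they would be under correct weights with $\mathbb E[Y(1)\mid X]=3/4$.

ii) Let $\theta$ be the average treatment effect, with binary outcomes and $r=1/2$. The conditional model requires the two arms to have the same conditional distribution. The model for the weights requires $p=1/2$. Each half is again estimable.

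Let $p=3/4$ and $Y(0)=Y(1)=1$ on marked intervals. Let $p=1/4$ and $Y(0)=Y(1)=0$ elsewhere. The conditional model holds and $\theta=0$. On the event above, the data are distributed as in a randomized experiment with $\theta=1/2$.

In both cases, letting $M\to\infty$ for fixed $N$ rules out uniform consistency on the union. ∎
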